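# Limits of metric recovery from full ordinal information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ random points of a geodesic space, we ask how accurately their distances can be recovered, up to a common factor, from the order of these distances. If the covering numbers of the space are of order $t^{-k}$ with $k\ge3$, and balls of radius $t$ have mass at least of order $t^k$, we show that the minimax error is of order $(\log n/n)^{1/(k-1)}$. The previous upper bound was $(\log n/n)^{1/k}\log n$. We also construct two Ahlfors regular geodesic spaces whose metrics are, outside a small set, almost exactly a nonlinear function of one another. They show that the exponent $1/(k-1)$ cannot be improved even for the ratio of two typical distances.

## 1 Introduction

In many experiments one can tell which of two dissimilarities is larger without being able to measure either. Turning such comparisons into numbers is the purpose of non-metric multidimensional scaling, which goes back to Shepard [14] and Kruskal [11]. In the idealized problem, $E_n$ is a finite subset of an unknown metric space $(E,d)$, and one observes on $E_n^4$ the function
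$$D_d(w,x,y,z)=\mathbf 1_{d(w,x)\le d(y,z)}.$$

### 1.1 Previous results in Euclidean space

Kleindessner and von Luxburg [9] proved consistency, up to a similarity, when $E_n$ fills a Euclidean domain. Arias-Castro [1] bounded the error by a multiple of the Hausdorff distance $d_H=d_H(E_n,E)$. On an interval, and with triplet comparisons, Ellenberg and Jain [4] showed that the worst-case error is $d_H^{1+o(1)}$. Their experiments suggest that random samples behave much better.

### 1.2 Geodesic setting

On a whole geodesic space, $D_d$ determines $d$ up to a factor (Dovgoshey and Petrov [3], Le Gouic [13]). Le Gouic also estimates the distances of $E_n$ with error $O(d_H\log(1/d_H))$. For an i.i.d. sample in dimension $k$, this gives
$$(\log n/n)^{1/k}\log n.\tag{1}$$
To our knowledge, (1) is the best bound available under his assumptions.

Later work concerns noisy observations of an unknown monotone function of the distance. Fefferman, Marty and Ren [5] treat geodesic spaces, with errors larger than $n^{-1/k}$. Huang, Jiradilok and Mossel [6] reach $n^{-2/(k+5)}$, up to logarithms, on Riemannian manifolds with bounds on curvature and injectivity radius. Their lower bound for general metric measure spaces [7] comes from the noise, which is absent here.

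We determine how far (1) can be improved without any smoothness. If the covering bound assumed in [13] is two-sided and $k\ge3$, the optimal error is of order
$$(\log n/n)^{1/(k-1)}.$$
The exponent comes from the mass of the $\delta$-neighborhood of a segment, which is at least of order $\delta^{k-1}$. When the sample meets such neighborhoods, we can add distances with error $O(\delta)$ using comparisons only. When it does not, we can hide a shortcut alongside a segment. The difficulty in the lower bounds is to do so without changing a single comparison.

### 1.3 Plan of the paper

Section 2 constructs two geodesic spaces for which uniqueness nearly fails. Section 3 defines an estimate and bounds its error. Section 4 states the minimax lower bounds and shows that the two-sided covering bound is needed. The remaining proofs are in Section 5.

Throughout, $k\ge2$ is an integer, balls are closed, and $n$ is large. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k$ and on the parameter $a$ of Definition 3. In the examples they depend only on $k$.

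## 2 Near non-uniqueness of the metric

**Definition 1.** A compact metric space $(E,d)$ with a Borel measure $\mu$ is *Ahlfors $k$-regular with constant $A$* if $A^{-1}t^k\le\mu(B(x,t))\le At^k$ for all $x\in E$ and $0<t\le\operatorname{diam}E$.

For $0<\eta\le1/2$, set
$$l_\eta(s)=\min\{s,\ (1-\eta)s+\eta/2\}.$$
This function is increasing and subadditive, and has a corner at $1/2$. If $d$ is geodesic with diameter $1$, then $l_\eta\circ d$ has the same comparisons as $d$, so it cannot be geodesic. We show that a very small set can carry the whole obstruction.

**Theorem 2.** There are a constant $A$ and an Ahlfors $k$-regular geodesic tree $(T,d,\mu)$, of diameter and mass $1$, with the following property. Let $\eta=2^{-b}$, where $b\ge1$ is an integer, and let $1\le J\le\eta^{1-k}$ be an integer. Then there are a geodesic space $(T',d')$ containing $T$ as a subset, a measure $\nu$ on $T'$ equal to $\mu$ on $T$, and a set $G\subset T$ such that:

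1. $(T',d',\nu)$ is Ahlfors $k$-regular with constant $A$, and $1/2\le\operatorname{diam}T'\le3$;
2. $\nu(T'\setminus G)\le AJ\eta^{k-1}$;
3. $|d'(x,y)-l_\eta(d(x,y))|\le4\cdot16^{-J}$ for all $x,y\in G$.

Le Donne, Li and Rajala [12] use shortcuts at many scales, preserving Ahlfors regularity, to destroy bi-Lipschitz equivalence. Here the shortcuts must be tuned so that the length saved depends only on the original distance.

*Proof.* **First step: the tree.** Set $Q=8^k(2^k-2)$. A *spine* is a segment $S$, of length $\ell(S)$, whose ends are called base and tip. Start from one spine of length $1$, of generation $0$, with base $o$.

On each spine $S$, the points of *level* $j\ge1$ are those at distance $i2^{-j}\ell(S)$ from the base, with $i$ odd. At each of them, glue by their bases $Q$ new spines of length $2^{-j}\ell(S)/8$. These are the children of $S$. Repeat indefinitely, and let $T$ be the completion.

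Let $T_S$ be the closed subtree formed by $S$ and its descendants. It is a copy of $T$ scaled by $\ell(S)$. A child $S'$ is attached at distance at least $8\ell(S')$ from both ends of its parent, so induction on the generations gives $\operatorname{diam}T=1$. For $t\le1$, finitely many spines have length at least $t$, and every point is within $t$ of one of them. Hence $T$ is compact.

The sum of $(\ell(S')/\ell(S))^k$ over the children of level $j$ is
$$(2^{k-1}-1)\,2^{-j(k-1)}.\tag{2}$$
These numbers add up to $1$. Choose a descending sequence of spines $S_0,S_1,\dots$ with transition probabilities $(\ell(S')/\ell(S))^k$, and let $\mu$ be the law of its limit point. Then $\mu(T_S)=\ell(S)^k$.

A ball of radius $3t$ meets at most $Q+1$ spines of length at least $t$. Indeed, the ball is connected, so it contains the base of every spine it meets, except possibly the oldest. The base of a spine of length at least $t$ is at least $8t$ away from the base of its parent. It is also at least $8t$ away from any different base of a sibling of length at least $t$. So the spines in question are the oldest one and children attached to it at a single point.

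Now let $t\le1$. If the limit point lies in $B(x,t)$, the first $S_g$ shorter than $t$ has its base in $B(x,2t)$. There are at most $Q+1$ possible parents. Each has $O(t/\sigma)$ children of a given dyadic length $\sigma<t$ based in that ball. Thus
$$\mu(B(x,t))\lesssim\sum_{\sigma<t}t\sigma^{k-1}\lesssim t^k.$$
Conversely, $x$ is within $t/2$ of a spine of length $\ell\ge t/2$. Take $j\ge1$ with $t/8<2^{-j}\ell\le t/4$. Then $B(x,t)$ contains the subtree of a child of level $j$, whose mass is at least $(t/64)^k$.

So $T$ is Ahlfors regular. Covering by balls of radius $t$, we also obtain:

$(\ast)$ a subset of $T$ of diameter $O(t)$ meets $O(1)$ spines of length at least $t$.

**Second step: the shortcuts.** Call the initial spine *good*, and call a child of a good spine good if its level is at most $b$. Let $G$ be the union of the $T_S$ over good spines of generation $J$. By (2), $\mu(G)=(1-\eta^{k-1})^J$.

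The *stations* of a good spine $S$ of generation less than $J$ are its points at distance $i\eta\ell(S)$ from the base, $1\le i\le1/\eta$. We also count $o$ as a station of the initial spine. The base of each good child of $S$ is a station of $S$. For a station $p\ne o$, let $p^-$ be the next station on the way to $o$. For a station $p$ of $S$, set
$$r(p)=\tfrac\eta2\min\{\ell(S),\tfrac12\}.$$

For each station $p$, create a vertex $\tilde p$ and join it to $p$ by an edge of length $r(p)$. If $p\ne o$, also join $\tilde p$ to $\widetilde{p^-}$ by an edge of length
$$(1-\eta)\,d(p,p^-)+r(p^-)-r(p).$$
Note that $r(p^-)\ge r(p)$. Finally, make each new edge, of length $\lambda$ say, the initial spine of a copy of $\lambda T$ of mass $\lambda^k$. We call these copies *beads*. This last operation changes no distance between existing points. Let $(T',d',\nu)$ be the resulting compact geodesic space, with the sum of the measures.

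Consider a simple path that leaves $T$ at a station $p$ and first returns at a station $p'$. Let $m$ be the point of $[p,p']\subset T$ closest to $o$; it is a station. The terms in $r$ telescope, and the path has length exactly
$$(1-\eta)\,d(p,p')+2r(m).\tag{3}$$
If $m$ is a station of the initial spine, then $2r(m)=\eta/2$. If it is a station of another spine $S$, then $d(p,p')\le\ell(S)$, so (3) is at least $d(p,p')$. In both cases, (3) is at least $l_\eta(d(p,p'))$.

Cutting a shortest path into such excursions and pieces in $T$, and using subadditivity, we get
$$d/2\le l_\eta\circ d\le d'\le d\quad\text{on }T.$$
Between stations, $d'=l_\eta\circ d$. This is immediate when $d(p,p')\le1/2$. Otherwise $m$ is on the initial spine, and (3) gives equality. Every point of $G$ is within $16^{-J}$ of a station, which proves assertion 3.

**Third step: regularity of $T'$.** Say that $p$ *owns* the bead on $p\tilde p$, and that $p^-$ owns the bead on $\tilde p\,\widetilde{p^-}$. A station of a spine of length $\ell$ owns at most $Q+2$ beads. Their sizes lie in $[\eta\ell/4,\eta\ell]$, and they lie within $2\eta\ell$ of their owner. This gives the diameter bound.

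The beads owned by the stations of $S$ have total mass $O(\eta^{k-1}\mu(T_S))$. Summing over each of the $J$ generations proves assertion 2.

The lower bound $\nu(B(x,t))\gtrsim t^k$ is inherited from $T$ when $x\in T$. Let $x$ lie in a bead of size $\lambda$. If $t\le16\lambda$, the bound holds within the bead. Otherwise $B(x,t)$ contains a ball of radius $t/2$ centered in $T$.

For the upper bound, let $B$ be a ball of radius $t$. Since $d\le2d'$ on $T$, we have $\mu(B\cap T)\lesssim t^k$. We sort the beads meeting $B$ by the length $\ell$ of their owner's spine.

- *Case $\ell<t$.* The corresponding subtrees $T_S$ lie in a set of diameter $O(t)$. These beads have total mass $O(J\eta^{k-1}t^k)=O(t^k)$.
- *Case $\eta\ell\le t\le\ell$.* The owners lie in a set of diameter $O(t)$. By $(\ast)$ they belong to $O(1)$ spines. Each spine contributes $O(t/(\eta\ell))$ beads of mass at most $(\eta\ell)^k$, hence mass $O(t^k)$.
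- *Case $\eta\ell>t$.* Each such bead meets $B$ within three of its own balls of radius $t$, so it suffices to show that there are $O(1)$ of them. All but at most one have an end $p$ or $\tilde p$ in $B$. The map that fixes $T$ and sends $\tilde p$ to $p$ is $2$-Lipschitz from $d'$ to $d$, so these stations $p$ lie in a set of diameter at most $4t$. Each $p$ is either on a spine whose stations are more than $t$ apart, or the first station of a good child of such a spine. That child has length more than $t/8$. By $(\ast)$ there are $O(1)$ such stations, and each accounts for at most $Q+3$ beads.

This proves assertion 1. ∎

## 3 Construction of an estimate of the metric

From now on $E_n=\{X_1,\dots,X_n\}$, where the $X_i$ are i.i.d. with law $\mu$. Let $\mathcal N(E,t)$ be the least number of balls of radius $t$ covering $E$.

**Definition 3.** For $0<a\le1/2$, let $\mathcal G_k(a)$ be the class of compact geodesic probability spaces $(E,d,\mu)$ of diameter $1$ such that
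$$\mathcal N(E,t)\le a^{-1}t^{-k},\qquad\mu(B(x,t))\ge a/\mathcal N(E,t)\qquad(x\in E,\ 0<t\le1).$$
Let $\mathcal R_k(a)$ be the subclass on which also $\mathcal N(E,t)\ge at^{-k}$.

The conditions defining $\mathcal G_k(a)$ are those of [13, Proposition 9]. They imply $\mu(B(x,t))\ge a^2t^k$. Conversely, by a packing argument, the bounds $\mu(B(x,t))\gtrsim t^k$ and $\mathcal N(E,t)\gtrsim t^{-k}$ imply membership in $\mathcal R_k(a)$ for small $a$. This covers all normalized Ahlfors $k$-regular geodesic spaces.

An *estimate* is a nonnegative $n\times n$ matrix $\hat d$ computed from the comparisons within the sample. Since the scale is not observed, we measure its error by
$$\operatorname{err}(\hat d)=\inf_{\lambda>0}\ \max_{i,j}\,\bigl|\lambda\hat d_{ij}-d(X_i,X_j)\bigr|\le1.$$

Let $\Delta$ be the set of distances of $E_n$, including $0$. The data reveal $\Delta$ as an ordered set, together with the element attached to each pair. The next definition uses nothing else.

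**Definition 4.** Fix $0<\varepsilon\le1/10$. For $s,t\in\Delta$, set
$$s\oplus t=\max\{d(x,z):\ x,y,z\in E_n,\ d(x,y)\le s,\ d(y,z)\le t\}.$$
Let $e_q$ be the least $s\in\Delta$ such that any two points of $E_n$ are joined by a chain in $E_n$ with at most $q$ steps, each of length at most $s$. Set $w=e_8$, $e=e_{\lfloor1/(10\varepsilon)\rfloor}$ and $\Delta_w=\Delta\cap[0,w]$.

For $s,t\in\Delta_w$, set
$$s\boxplus t=\max\ ((s'\oplus t')\oplus h)\oplus h',$$
where the maximum is over $s',t',h,h'\in\Delta$ with $h,h'\le e$, $s'\oplus h\le s$ and $t'\oplus h'\le t$.

Given $s_0=s\in\Delta_w$, define digits $\xi_j$ as follows.

- If $s_j\boxplus s_j\le w$, set $\xi_j=0$ and $s_{j+1}=s_j\boxplus s_j$.
- Otherwise set $\xi_j=1$, and let $s_{j+1}$ be the least $r\in\Delta_w$ with $r\boxplus w\ge s_j\boxplus s_j$. The value $r=w$ qualifies, by monotonicity of $\boxplus$.

Set $f(s)=\sum_{j<n}\xi_j2^{-j-1}$. Finally, $\hat d(x,z)$ is the minimum of $\sum_if(d(y_{i-1},y_i))$ over chains from $x$ to $z$ in $E_n$ with at most $21$ steps, each of length at most $w$.

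The operation $\oplus$ is an accurate addition when one argument is small, and also for a fairly dense but unknown set of pairs. The operation $\boxplus$ combines these two cases, and $f(s)$ approximates the binary expansion of $s/w$.

Building a scale from a concatenation operation is classical in measurement theory [10]. The doubling argument that controls the errors is that of Hyers [8], and the final use of chains follows Isomap [16].

**Theorem 5.** Let $(E,d,\mu)\in\mathcal G_k(a)$, and suppose that $\mathcal N(E,t)\ge at^{-\alpha}$ for $0<t\le1$, where $1\le\alpha\le k$. Take $\varepsilon=(K\log n/n)^{1/k}$ with $K=K(k,a)$ large enough. Then
$$\mathbb E\operatorname{err}(\hat d)\lesssim\Bigl(\frac{\log n}n\Bigr)^{\min\left\{\frac1{k-1},\ \frac1k+\frac{\alpha}{2k^2}\right\}}.$$

**Remark 6.** The estimate is computable in polynomial time, since $\#\Delta\le n^2$. The value $\alpha=1$ is always allowed, because $E$ contains a segment of length $1$. So Theorem 5 improves (1) by a power of $n$ under the very assumptions of [13]. The Gromov–Hausdorff distance to $E$ cannot detect this gain: if $E\in\mathcal R_k(a)$, every $n$-point space is at distance $\gtrsim n^{-1/k}$ from $E$.

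## 4 Applications to statistics

For a class $\mathcal C$ of spaces, write $R_n(\mathcal C)=\inf_{\hat d}\sup_{\mathcal C}\mathbb E\operatorname{err}(\hat d)$.

### 4.1 Main result

**Theorem 7.** Let $k\ge3$, and let $a$ be small enough, depending on $k$. Then
$$R_n(\mathcal R_k(a))\asymp\Bigl(\frac{\log n}n\Bigr)^{1/(k-1)}.$$
The lower bound also holds for $k=2$.

### 4.2 Other classes of spaces

The spaces used for the lower bound in Theorem 7 have atoms, and the uncertainty concerns only their largest distances. Theorem 2 shows that neither feature is responsible for the exponent.

**Corollary 8.** There are $A,c>0$, depending only on $k$, with the following property. Let $\hat\rho$ be any estimate of $\rho=d(X_1,X_2)/d(X_3,X_4)$ based on all the comparisons among $X_1,\dots,X_n$. Then on some geodesic probability space of diameter $1$ that is Ahlfors $k$-regular with constant $A$,
$$\mathbb P\bigl(|\hat\rho-\rho|\ge c\,(n\log n)^{-1/(k-1)}\bigr)\ge c.$$

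In particular, for $k\ge8$, exact ordinal data on these spaces do not permit the accuracy $n^{-2/(k+5)}$ obtained on manifolds in [6].

On the full class of [13], the problem is strictly harder than in Theorem 7, because $\frac1k+\frac1{k^2}<\frac1{k-1}$.

**Proposition 9.** If $a$ is small enough, depending on $k$, then
$$n^{-\frac1k-\frac1{k^2}}\lesssim R_n(\mathcal G_k(a))\lesssim\Bigl(\frac{\log n}n\Bigr)^{\frac1k+\frac1{2k^2}}.$$

We do not know the exact exponent on $\mathcal G_k(a)$. Nor do we know it on $\mathcal R_2(a)$, where our results place it between $3/4$ and $1$.

## 5 Proofs

The lower bounds follow the standard principle of modifying a region too light to be sampled. See [15] for its use in estimating geodesic distances from observed Euclidean points.

### 5.1 Main theorem 7

The upper bound is Theorem 5 with $\alpha=k$, since $\frac3{2k}\ge\frac1{k-1}$ for $k\ge3$. We prove the lower bound for $k\ge2$. Set
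$$\kappa=\frac1{k(k+2)},\qquad\frac1\delta=\Bigl\lceil\Bigl(\frac n{\kappa\log n}\Bigr)^{\frac1{k-1}}\Bigr\rceil,\qquad M=\lfloor\delta^{-\frac1{k+2}}\rfloor,\qquad H=4M\delta.$$
Then $H\to0$ and $n\delta^{k-1}\le\kappa\log n$.

**First step: the spaces.** Take the tree $T$ of Theorem 2. Glue at $o$ a segment of length $H$, with free end $x$. Glue at the tip of the initial spine $M$ segments, of lengths $H+4i\delta$ and with free ends $y_i$, for $1\le i\le M$. Call these $M+1$ segments *whiskers*, and call the resulting tree $F$. The segment $[x,y_i]$ has length $L_i=1+2H+4i\delta$.

Cut $[x,y_i]$ into pieces of length $\delta$. Add a new path from $x$ to $y_i$ of length $L_i-\delta$, cut into the same number of equal pieces. Join corresponding interior cut points by rungs of length $\delta$. The new points form the *ladder* $W_i$.

Let $E^*$ be $F$ with all the ladders, and let $E^{(i)}=E^*\setminus W_i$. Their length metrics are denoted $d^*$ and $d_i$. Put on $E^*$ the sum of the following measures:

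- $\mu$ on $T$;
- an atom of mass $1/M$ at each of $x,y_1,\dots,y_M$;
- $H^{k-1}$ times length on the whiskers;
- the uniform measure of total mass $\delta^{k-1}$ on each ladder.

Its restriction to $E^{(i)}$ has a mass $Z\in[2,4]$ that does not depend on $i$.

Every ball of $E^{(i)}$ of radius $t\le1$ has mass $\gtrsim t^k$. This is known for centers in $T$. A ball centered on a whisker has mass $\gtrsim H^{k-1}t$ if $t\le4H$, and otherwise contains a ball of radius $t/2$ centered in $T$. A ball centered on a ladder has mass $\gtrsim\delta^{k-1}t$ if $t\le4\delta$, and otherwise contains a ball of radius $t/2$ centered in $F$.

**Second step: the distances.** An excursion through a ladder saves at most $\delta$ along the new path. If it uses a rung, it can therefore be replaced by a path in $F$ that is no longer. The only useful excursion through $W_j$ is thus the whole new path, whose length is $L_j-\delta\ge1+2H+3\delta$.

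In particular, $T$ is isometrically embedded in $E^{(i)}$. So $\mathcal N(E^{(i)},t)\gtrsim t^{-k}$, and the diameter lies in $[1,2]$. After normalizing diameter and mass, $E^{(i)}$ belongs to $\mathcal R_k(a)$ for small $a$.

A path from $x$ to $y_j$ that follows the whole new path of another ladder has length at least $1+4H>L_j$. Hence
$$d_i(x,y_i)=L_i,\qquad d_i(x,y_j)=L_j-\delta\quad(j\ne i).\tag{4}$$

Let $Y$ consist of the whiskers without their ends, together with the points of each ladder that cannot reach $T$ through that ladder within distance $2\delta$. Its mass is $O(MH^k)=o(1/n)$, because
$$nM^{k+1}\delta^k\le\delta^{1/(k+2)}\log n\to0.$$

Let $u,v\in E^{(i)}\setminus Y$, and suppose that $\{u,v\}$ is none of the pairs $\{x,y_j\}$. Passing through $T$ gives $d_i(u,v)\le1+2H+2\delta$. The missing ladder could not shorten this distance, so $d_i(u,v)=d^*(u,v)$.

The distances (4) exceed all these distances, and they increase strictly with $j$. Consequently, a sample that avoids $Y\cup W_i\cup W_j$ has the same comparisons in $E^{(i)}$ and $E^{(j)}$.

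**Third step: the error.** Choose $I$ uniformly in $\{1,\dots,M\}$, and sample from $E^{(I)}$. Let $U$ be the set of indices of the ladders of $E^*$ that contain no sample point. Since $Z$ does not depend on $I$, the conditional law of $I$ given the sample is uniform on $U$.

Given $I$, each of the other $M-1$ ladders is missed with probability at least $(1-\delta^{k-1}/2)^n\ge n^{-\kappa}$. These events are pairwise negatively correlated, and $Mn^{-\kappa}\to\infty$. By Chebyshev's inequality, $\#U\ge2$ with probability tending to $1$. Also with probability tending to $1$, the sample avoids $Y$ and contains all $M+1$ atoms.

On these events, an estimate returns the same matrix for every $i\in U$. Suppose that its error is less than $\delta/2$ for both $d_i$ and $d_j$, where $i\ne j$ belong to $U$. By (4), there are $\lambda,\lambda'>0$ with
$$\lambda\hat d(x,y_i)>L_i-\tfrac\delta2>\lambda'\hat d(x,y_i),\qquad\lambda\hat d(x,y_j)<L_j-\tfrac\delta2<\lambda'\hat d(x,y_j).$$
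This gives both $\lambda>\lambda'$ and $\lambda<\lambda'$. So the error is less than $\delta/2$ for at most one index of $U$.

After normalizing the diameter, the error is therefore at least $\delta/4$ with probability at least $1/2-o(1)$. The maximal risk is at least the average risk, which concludes the proof. ∎

### 5.2 Theorem 5

Set $\delta=\varepsilon^\beta$, where $\beta=\min\{k/(k-1),\,1+\alpha/(2k)\}$. Then $\delta/\varepsilon\to0$, $n\delta^k\to0$, and
$$n\delta^{k-1}\ge K\log n,\qquad\varepsilon^{-\alpha}(n\delta^k)^2\ge(K\log n)^2.\tag{5}$$
We use two lemmas.

**Lemma 10.** With probability $1-O(1/n)$, the following hold.

1. Every point of $E$ is within $\varepsilon$ of $E_n$.
2. For all $s\in[0,1/3]$ and $h\in[0,13\varepsilon]$, there are $x,y,z\in E_n$ such that $d(x,y)$, $d(y,z)$ and $d(x,z)$ are within $3\delta$ of $s$, $h$ and $s+h$ respectively.
3. For all $s,t\in[0,1/3]$, there are $x,y,z\in E_n$ with
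$$d(x,y)\in[s-8\varepsilon,s],\qquad d(y,z)\in[t-8\varepsilon,t],\qquad d(x,z)\ge d(x,y)+d(y,z)-2\delta.$$
4. Any $x,z\in E_n$ are joined by a chain in $E_n$ with at most $21$ steps, each of length at most $1/9$, and with total length at most $d(x,z)+40\delta$.

**Lemma 11.** On that event, $1/9\le w\le1/7$, consecutive elements of $\Delta_w$ differ by at most $6\delta$, and
$$|(s\boxplus t)-(s+t)|\le32\delta\qquad(s,t\in\Delta_w).$$

*Proof of Lemma 10.* Extend the sample to an infinite i.i.d. sequence, and take three consecutive blocks whose sizes are independent Poisson variables of mean $n/4$. They form independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ of intensity $n\mu/4$. They are contained in $E_n$ except with exponentially small probability. Below, $c>0$ depends only on $k$ and $a$, and not on $K$.

**Assertion 1.** Cover $E$ by $O(\varepsilon^{-k})$ balls of radius $\varepsilon/2$. Each is missed by $\Pi_1$ with probability at most $n^{-cK}$. For assertions 2 and 3, we condition on $\Pi_1$ and assume that it meets all these balls.

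**Assertion 2.** First let $s$ and $h$ be multiples of $\delta$. Choose a maximal family $c_1,\dots,c_N$ of points at mutual distances greater than $40\varepsilon$. Then $N\ge a(40\varepsilon)^{-\alpha}$.

Some point is at distance at least $1/2$ from $c_i$, so some point is at distance exactly $s+h+\varepsilon$ from it. Hence there is $x_i\in\Pi_1$ with
$$s+h\le d(x_i,c_i)\le s+h+2\varepsilon.$$
On a segment $[x_i,c_i]$, take the points $y_i,z_i$ at distances $s$ and $s+h$ from $x_i$. Both are within $15\varepsilon$ of $c_i$. So the balls $B(y_i,\delta)$ are pairwise disjoint, and so are the balls $B(z_i,\delta)$.

The events "$\Pi_2$ meets $B(y_i,\delta)$ and $\Pi_3$ meets $B(z_i,\delta)$" are therefore independent. Each has probability at least $c(n\delta^k)^2$. By (5), none occurs with probability at most $\exp(-c(K\log n)^2)$. If one occurs, it gives a triple with errors at most $\delta$, $2\delta$ and $\delta$. A union bound over the $O(n^2)$ pairs $(s,h)$, followed by rounding, proves the assertion.

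**Assertion 3.** Let $\gamma:[0,1]\to E$ be a segment of unit speed, and let $u,v\in[0,1/3]$ be multiples of $\varepsilon$. For integers $0\le i\le1/(40\varepsilon)$, choose $x_i,z_i\in\Pi_1$ within $\varepsilon$ of $\gamma(10i\varepsilon)$ and $\gamma(10i\varepsilon+u+v+3\varepsilon)$. Then
$$u+v+\varepsilon\le d(x_i,z_i)\le u+v+5\varepsilon.$$

On a segment $[x_i,z_i]$, mark points spaced by $3\delta$ whose distances from $x_i$ range over $[u,u+\varepsilon]$. By the triangle inequality, the distance from such a mark to $\gamma(0)$ lies in $10i\varepsilon+u+[-3\varepsilon,2\varepsilon]$. So the balls of radius $\delta$ around all the marks are disjoint, and there are at least $1/(120\delta)$ of them. By (5), $\Pi_2$ misses their union with probability at most $n^{-cK}$.

A point $y$ in one of these balls satisfies
$$d(x_i,y)\in[u-\varepsilon,u+2\varepsilon],\qquad d(y,z_i)\in[v-\varepsilon,v+6\varepsilon],\qquad d(x_i,y)+d(y,z_i)\le d(x_i,z_i)+2\delta.$$
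Take a union bound over $(u,v)$. If $s,t\ge6\varepsilon$, choose $u\in(s-7\varepsilon,s-6\varepsilon]$ and $v\in(t-7\varepsilon,t-6\varepsilon]$. If $s<6\varepsilon$, take $x=y$ and use assertion 1 to find a distance in $[t-8\varepsilon,t]$. The case $t<6\varepsilon$ is symmetric.

**Assertion 4.** One step suffices if $d(x,z)\le1/9$. Otherwise, condition on the two sample points $x,z$, and cut a segment $[x,z]$ into $20$ equal arcs. The $\delta$-neighborhood of each arc has mass at least $c\delta^{k-1}$. The other $n-2$ points miss it with probability at most $n^{-cK}$. One point from each neighborhood gives a chain with steps at most $1/10+2\delta$ and total length at most $d(x,z)+40\delta$.

A union bound over the pairs concludes the proof, for $K$ large. ∎

*Proof of Lemma 11.* Assertion 1 gives $(1-2\varepsilon)/q\le e_q\le1/q+2\varepsilon$. Hence $1/9\le w\le1/7$ and $8\varepsilon\le e\le13\varepsilon$. By assertion 2, every number in $[0,1/3]$ is within $3\delta$ of $\Delta$, which bounds the gaps.

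We always have $\max(s,t)\le s\oplus t\le s+t$. Moreover,
$$s\oplus h\ge s+h-9\delta\qquad(s,h\in\Delta,\ s\le1/3,\ h\le e).\tag{6}$$
This is clear if $\min(s,h)\le3\delta$. Otherwise it follows from assertion 2 applied to $(s-3\delta,h-3\delta)$.

Let $s',t',h,h'$ be admissible in the definition of $s\boxplus t$. Then $s',t'\le w$, so (6) gives $s'+h\le s+9\delta$ and $t'+h'\le t+9\delta$. Thus $s\boxplus t\le s+t+18\delta$.

Conversely, take $s'=d(x,y)$ and $t'=d(y,z)$ from assertion 3, so that $s'\oplus t'\ge s'+t'-2\delta$. Let $h,h'$ be the largest elements of $\Delta$ not exceeding $s-s'$ and $t-t'$. These choices are admissible, and $s'+t'+h+h'\ge s+t-12\delta$. All intermediate values are at most $2w<1/3$. Two applications of (6) give $s\boxplus t\ge s+t-32\delta$. ∎

*Proof of Theorem 5.* Work on the event of Lemma 10. We claim that
$$s_{j+1}=2s_j-\xi_jw+O(\delta).\tag{7}$$
For $\xi_j=0$ this is Lemma 11. For $\xi_j=1$, put $v=2s_j-w\ge-32\delta$. Every qualifying $r$ is at least $v-64\delta$. Every $r\in\Delta_w$ with $r\ge v+64\delta$ qualifies, and so does $w$. The bound on the gaps then gives $|s_{j+1}-v|\le70\delta$.

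Multiplying (7) by $2^{-j-1}$ and summing, we get
$$|s-wf(s)|\le2^{-n}w+O(\delta)=O(\delta).$$
For every chain allowed in Definition 4, $w\sum f$ is therefore within $O(\delta)$ of the length of the chain. The triangle inequality and assertion 4 yield $|w\hat d-d|=O(\delta)$ on $E_n$. Hence $\mathbb E\operatorname{err}(\hat d)\lesssim\delta+1/n\lesssim\delta$. ∎

### 5.3 Corollary 8

We first show that there is $\zeta>0$ such that, for all $y\in T$, $s\ge0$ and $0<t<1$,
$$\mu\{x:\ |d(x,y)-s|\le t\}\lesssim t^\zeta.\tag{8}$$
This is a case of the annular decay property of doubling length spaces [2]. We give a direct proof.

Let $S$ be a spine with $\ell(S)>16t$. Among its three points of level at most $2$, two have distances to $y$ that differ by at least $\ell(S)/4$. At each of them, choose a child whose subtree does not contain $y$, except possibly as its base. These subtrees have diameter at most $\ell(S)/16$, so one of them avoids the set in (8). From $S$, the random sequence defining $\mu$ enters that subtree with probability at least $32^{-k}$.

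By (2), $\Lambda=\mathbb E\,\ell(S_1)^{-1/2}$ is finite. By Markov's inequality, the left side of (8) is at most
$$(1-32^{-k})^g+\mathbb P(\ell(S_g)\le16t)\le(1-32^{-k})^g+4\sqrt t\,\Lambda^g.$$
Taking $g=\lfloor\log(1/t)/(4\log\Lambda)\rfloor$ proves (8).

Now choose $J\asymp\log n$ so that $\tau=16^{-J}$ satisfies $\tau\le n^{-2}$ and $n^4\tau^\zeta\to0$. Let $\eta$ be the largest power of $1/2$ with $nJ\eta^{k-1}\le c_1$, where $c_1$ is a small constant. Then $\eta\asymp(n\log n)^{-1/(k-1)}$. Apply Theorem 2, and let $\Omega\subset T^n$ be the event on which:

- all the sample points are in $G$;
- the distances $d(X_i,X_j)$, $i<j$, are positive and differ pairwise by more than $16\tau$;
- $d(X_1,X_2)\in[1/4,1/2]$ and $d(X_3,X_4)\ge3/4$.

Under $\mu^{\otimes n}$, the last condition has a fixed probability $p_0>0$. The first fails with probability $O(c_1)$. The second fails with probability $o(1)$, by (8) and a union bound, since one of two distinct pairs contains an index absent from the other.

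For $c_1$ small, we thus have $\mu^{\otimes n}(\Omega)\ge p_0/2$ and $\nu(T')^{-n}\ge1/2$. The latter means that the law of a sample from $\nu/\nu(T')$ dominates $\frac12\mu^{\otimes n}$.

The slopes of $l_\eta$ are at least $1/2$, so $d$ and $d'$ give the same comparisons on $\Omega$. Writing $s=d(X_1,X_2)$ and $t=d(X_3,X_4)$, the two values of $\rho$ differ on $\Omega$ by
$$\frac s{l_\eta(t)}-\frac st+O(\tau)\ge\frac\eta{16}-O(\tau)\ge\frac\eta{20}.$$
At each point of $\Omega$, the estimate misses one of these values by at least $\eta/40$. So on $T$ or on $T'$ it makes such an error with probability at least $p_0/6$. Rescaling $T'$ to diameter $1$ changes neither $\rho$ nor the comparisons. ∎

### 5.4 Proposition 9

The upper bound is Theorem 5 with $\alpha=1$. For the lower bound, fix a small constant $c_1$, and set $m=\lceil(n/c_1)^{1/k}\rceil$ and $u=1/m$. Let $\delta$ be the largest number of the form $2^{-j}u$ with $mn\delta^k\le c_1$. Then $\delta\asymp n^{-1/k-1/k^2}$ and $\delta/u\to0$.

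**First step: the spaces.** For $\theta\in\{\delta/4,3\delta/4\}$, build a tree from three parts.

- Take the interval $[0,1]$. Put a *heavy* atom of mass $u$ at each multiple of $u$. For $\sigma=u/2,u/4,\dots$, put a *light* atom of mass $\sigma^k$ at each odd multiple of $\sigma$.
- At $0$, glue by their bases $m^k$ copies of $(u/2)T$, each of mass $u^k$.
- At $1$, glue one end of a tripod. Its other ends $y,y'$ are at distance $u$ from $1$, and at distance $7u/4+\theta$ from each other. Put heavy atoms at $y$ and $y'$, and spread a mass $u^k$ uniformly over the tripod.

The total mass lies in $[2,3]$, the diameter is $1+3u/2$, and neither depends on $\theta$.

For $t<u/2$, every ball of radius $t$ has mass $\gtrsim t^k$, within the part containing its center. Moreover $\mathcal N(E,t)\gtrsim t^{-k}$. Indeed, the $m^k$ tips of the copies need distinct balls, and when $t\le u/8$ the $u/8$-neighborhood of each tip needs $\gtrsim(u/t)^k$ balls of its own.

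For $t\ge u/2$, up to the diameter, every ball contains heavy atoms of total mass $\gtrsim t$, while $\mathcal N(E,t)\ge1/(2t)$.

These mass bounds also give $\mathcal N(E,t)\lesssim t^{-k}$. So both normalized spaces belong to $\mathcal G_k(a)$ for small $a$.

**Second step: a gap among the distances.** Set $I=(7u/4,\,7u/4+\delta)$. With probability $1-O(c_1)-o(1)$, the sample contains $0,1,y,y'$, no other point of the tripod, and no light atom in $[0,2u]$. Then every sample distance involving one of the copies of $T$ is at most $3u/2$ or at least $2u$, and so lies outside $I$.

View $y$ as the point $1+u$ of the real line, and consider two atoms $v,v'$ of $[0,1]\cup\{y\}$ whose distance is in $I$. Since $7u/4\in\delta\mathbb Z$, one of them, say $v'$, is outside $\delta\mathbb Z$. Atoms outside $\delta\mathbb Z$ have total mass $O(\delta^k)$ in any interval of length $\delta$.

Writing $\pi$ for the sampling law, both atoms are sampled with probability at most $\min(1,n\pi\{v\})\,n\pi\{v'\}$. Also
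$$\sum_v\min(1,n\pi\{v\})\le m+2+O(nu^{k-1})=O(m).$$
So such a pair is sampled with probability $O(mn\delta^k)=O(c_1)$.

For $c_1$ small, we obtain an event of probability at least $1/2$, on which the two sampling laws coincide, such that $\{y,y'\}$ is the only sampled pair with distance in $I$. It is also the only sampled pair whose distance depends on $\theta$. The comparisons are therefore the same in both spaces.

An error below $\delta/16$ would put $\hat d(y,y')/\hat d(0,1)$ within $\delta/8$ of $7u/4+\theta$. This cannot hold for both values of $\theta$. Hence the maximal risk is $\gtrsim\delta$. ∎
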